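# Feature extractors in Plug-and-Play restoration: sharp limits for local gradient-based networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascarano, Loli Piccolomini, Morotti and Sebastiani append a linear feature extractor, the image gradient, to the network of a Plug-and-Play Half-Quadratic Splitting scheme. They leave the choice of extractor open. We determine how much this choice can improve the worst-case mean squared error on bounded $N\times N$ images of total variation at most $N$, under Gaussian noise and a fixed invertible blur. We consider networks of receptive radius $r$ whose output gradient depends only on their input gradient. If they are nonexpansive, the best error after $K\ge2$ iterations, over all convolutional extractors and data-independent penalties, has order $\min\{N^{-2/3},(rK)^{-2}\}$ until it comes within a logarithmic factor of the minimax rate $1/N$. For proximal maps that commute with gray-level shifts, $(rK)^2$ becomes $r^2K$. A linear filter attains the first term, and the second is attained without an extractor. The picture changes if the Lipschitz constant may exceed one, or if the networks may read absolute gray levels. In pure denoising, the gradient extractor then reaches the minimax rate, up to logarithms, in $O(\log N)$ iterations, whereas about $\sqrt N/r$ are necessary without it. The networks in our constructions may depend on position.

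**Keywords:** Plug-and-Play, Half-Quadratic Splitting, feature extractor, receptive field, lower bounds

## 1. Introduction

Image restoration estimates an image $u$ from blurred and noisy data

$$v=Au+e. \tag{1}$$

Plug-and-Play (PnP) methods [2] alternate between fitting these data and calling a denoiser. In the Half-Quadratic Splitting (HQS) version [3, 4], the fit is a linear system solved by the Fourier transform. The two steps work at different ranges. A convolutional network reads a window of bounded radius, while the linear solve can couple all pixels.

Cascarano et al. [1] use this coupling for Computed Tomography images. Their GCNN scheme places the discrete gradient after the network and asks the next iterate to match the resulting field. Their ICNN baseline matches the network output itself. Other gradient-domain methods let the network output a vector field directly [5, 6].

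Much of PnP theory concerns convergence. The usual hypotheses are that the denoiser is bounded [1, 7], nonexpansive, or a proximal map [8, 9, 10]. These results do not measure how accurate the iterates can be.

Benchmarks for accuracy come from statistics. On $N\times N$ images of total variation at most $N$, the minimax mean squared error is $1/N$ up to logarithms [11, 12]. Linear estimators are polynomially worse on total variation classes [12, 13]. The limits of a single pass through a finite window are studied in [14]. These lower bounds do not give the limits of a scheme that alternates nonlinear local maps with global solves.

### Motivation and contributions of the paper

In the tables of [1], GCNN always has a higher PSNR than ICNN, but it always leaves more noise in flat regions. The authors name the choice of the linear feature extractor as future work. We answer this question in the worst case, for local networks and convolutional extractors.

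Our main observation concerns nonexpansive gradient-based networks of radius $r$. After $K$ iterations, the scheme responds like a *linear filter* at all scales above $rK$, whatever the extractor and the penalties. For proximal networks that commute with gray-level shifts, the scale is $r\sqrt K$. This gives lower bounds on the error, and a trade-off between error and residual noise (Theorem 1).

Explicit schemes match the error bounds up to constant factors, down to error $N^{-1}\log^{3/2}N$ (Theorem 2). Finally, for pure denoising, we show that the gradient extractor gives an exponential saving in iterations once either nonexpansiveness or the gradient-based property is dropped (Theorem 3). To our knowledge, these are the first error bounds of this kind that cover all convolutional extractors.

### Organization of the paper

Section 2 defines the schemes. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Appendix A.

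## 2. Plug-and-Play schemes with a feature extractor

Images are real functions on the periodic grid $(\mathbb Z/N\mathbb Z)^2$. We write $D$ for the forward-difference gradient, $\Delta=D^TD$, $\mathbf 1$ for the constant image, and $\|\cdot\|$ for the Euclidean or operator norm. The total variation is $\mathrm{TV}(u)=\sum_x|Du(x)|$.

> **Algorithm 1.** Input: data $v$, networks $\phi_k$, extractors $L_k$, penalties $\rho_k>0$. Set $u_1=0$. For $k=1,\dots,K$:
>
> $$t_{k+1}=L_k\phi_k(u_k),\qquad u_{k+1}=\arg\min_u\ \tfrac12\|Au-v\|^2+\tfrac{\rho_k}2\|L_ku-t_{k+1}\|^2 .$$

The choice $L_k=I$ gives ICNN, and $L_k=D$ gives the GCNN architecture of [1]. We make the following assumptions.

1. $N$ is a sufficiently large power of two, and the receptive radius satisfies $4\le r\le\sqrt N$.
2. $A$ is convolution with a fixed, finitely supported probability kernel whose Fourier transform has no zeros. The case $A=I$ is allowed. The noise is $e\sim\mathcal N(0,\nu^2I)$ with fixed $\nu>0$.
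3. Each $L_k$ is a finite bank of convolution filters of arbitrary support. Networks, extractors and penalties may depend on $N$, but not on $v$.

Constants $c,C>0$ depend only on the blur kernel and $\nu$, unless stated otherwise.

Put $y=A^{-1}v=u+\varepsilon$, so that $\nu^2I\preceq\operatorname{Cov}\varepsilon\preceq CI$. The update is

$$u_{k+1}=G_ky+(I-G_k)\phi_k(u_k),\qquad G_k=(A^TA+\rho_kL_k^TL_k)^{-1}A^TA. \tag{2}$$

Each $G_k$ is a convolution with a real, even symbol taking values in $[0,1]$.

We measure the worst-case error

$$R=\sup_{u\in\mathcal B}N^{-2}\,\mathbb E\|u_{K+1}-u\|^2,\qquad \mathcal B=\{u:\|u\|_\infty\le1,\ \mathrm{TV}(u)\le N\}.$$

For a given ground truth, we also measure the residual noise

$$V=N^{-2}\,\mathbb E\|u_{K+1}-\mathbb Eu_{K+1}\|^2 .$$

For a constant ground truth, $\sqrt V$ is the counterpart of the flat-region standard deviation reported in [1].

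### 2.1. Network classes

A network is any measurable map $\phi$ from images to images. It is *$r$-local* if $\phi(u)(x)$ depends only on the pixels within $\ell^\infty$ distance $r$ of $x$. The architecture in [1] has $r=16$. We do not require translation invariance.

**Definition 1.** A network is *gradient-based* if there is a real $\beta$ such that

$$\phi(u+a\mathbf 1)=\phi(u)+\beta a\mathbf 1\qquad\text{for all }u\text{ and all }a\in\mathbb R. \tag{3}$$

For $\Lambda\ge1$, the class $\mathcal L_\Lambda$ consists of the $r$-local, gradient-based, $\Lambda$-Lipschitz networks. The class $\mathcal P\subset\mathcal L_1$ consists of those that have $\beta=1$ and are proximal maps of convex functions.

Condition (3) is what is needed to write the denoising step as a function of $Du_k$, as the algorithms of [1] do. Indeed, let $\phi$ be continuous and $r$-local, and suppose that $D\phi(u)$ depends only on $Du$. Then $\phi(u+a\mathbf 1)-\phi(u)=\kappa(u,a)\mathbf 1$. Reading $\kappa$ at two pixels with disjoint windows shows that it does not depend on $u$. It is additive and continuous in $a$, hence linear. The case $\beta=1$ is the shift equivariance built into the networks of [15].

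## 3. Results and discussion

### 3.1. Lower bounds for every feature extractor

Define the *effective radius* by

$$\ell=\begin{cases}r\sqrt K&\text{if all }\phi_k\in\mathcal P,\\ rK\Lambda^{K-1}&\text{if all }\phi_k\in\mathcal L_\Lambda.\end{cases}$$

In particular, $\ell=rK$ for the nonexpansive class $\mathcal L_1$.

**Theorem 1 (Lower bounds).** *Under assumptions 1–3, let all networks belong to $\mathcal P$, or all to $\mathcal L_\Lambda$. For every choice of extractors and penalties,*

$$R\ge c\left(\min\{N^{-2/3},\ell^{-2}\}+N^{-1}\right). \tag{4}$$

*Moreover, if $\ell\le cN$ and $V\le c\ell^{-2}$ for some ground truth, then*

$$R\ge c\min\{1,(N\sqrt V)^{-1}\}. \tag{5}$$

The rate $N^{-2/3}$ is attained by a linear filter. Hence, for fixed $r$, $K$ and $\Lambda$, no such scheme improves on the linear rate as the resolution grows. Inequality (5) gives the price of reducing the residual noise below order $1/\ell$. It has the order of the bias incurred by linear smoothing.

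### 3.2. Matching schemes

**Theorem 2 (Sharpness).** *Assume 1–2 and $K\ge2$. Consider the class $\mathcal P$ with $\ell=r\sqrt K$, or the class $\mathcal L_1$ with $\ell=rK$. There are networks in the class and non-decreasing penalties for which*

$$R\le C\left(\ell^{-2}+N^{-1}\log^{3/2}N\right)\qquad\text{with }L_k=I.$$

*There are also networks in the class and non-decreasing penalties for which*

$$R\le C\left(\min\{N^{-2/3},\ell^{-2}\}+N^{-1}\log^{3/2}N\right)\qquad\text{with }L_k=D.$$

In these classes the gradient is therefore an optimal extractor, up to constants and the logarithmic term. Its whole benefit is access to the linear rate. Below that rate, no extractor improves the order of the error obtained with the identity.

The gap between $r\sqrt K$ and $rK$ resembles the gap between gradient descent and accelerated methods [16]. Proximal networks spread information by diffusion, while nonexpansive networks can transport it.

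### 3.3. Where the gradient extractor helps

**Theorem 3 (Exponential separation).** *Assume 1–2 and $A=I$. With $L_k=D$ and non-decreasing penalties, the error $R\le CN^{-1}\log^{3/2}N$ is attained in $K\le C\log N$ iterations by each of the following:*

*(i) $r$-local nonexpansive networks that are not required to satisfy (3);*

*(ii) networks in $\mathcal L_\Lambda$, for any fixed $\Lambda>1$, with $C$ and the required size of $N$ also depending on $\Lambda$.*

*With $L_k=I$, arbitrary $r$-local networks and arbitrary penalties give $R\ge c(rK)^{-2}$.*

The three theorems determine, up to constant factors, the number of iterations needed to reach an error $\delta$ in the range $CN^{-1}\log^{3/2}N\le\delta\le cN^{-2/3}$.

| Networks | Identity extractor | Gradient extractor | Best convolutional extractor |
|---|---|---|---|
| $\mathcal P$ | $\lceil 1/(r^2\delta)\rceil$ | $\lceil 1/(r^2\delta)\rceil$ | $\lceil 1/(r^2\delta)\rceil$ |
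| $\mathcal L_1$ | $\lceil 1/(r\sqrt\delta)\rceil$ | $\lceil 1/(r\sqrt\delta)\rceil$ | $\lceil 1/(r\sqrt\delta)\rceil$ |
| $\mathcal L_\Lambda$, with $\Lambda>1$ and $r$ fixed, $A=I$ | $1/\sqrt\delta$ | $\log N$ | $\log N$ |

These are worst-case statements with unspecified constants. They do not predict the PSNR of the trained networks in [1], which were not constrained to be nonexpansive or to satisfy (3). Theorem 1 also does not cover data-dependent tuning, the TV hybrids of [1], or the methods of [5, 6]. In the latter two cases, the auxiliary vector field need not be a gradient.

## 4. Conclusions

For local, nonexpansive, gradient-based networks, a convolutional feature extractor contributes the accuracy of a linear filter and no more, up to constants and a logarithmic term. In pure denoising, any Lipschitz constant above one allows the gradient extractor to reduce the iteration count from polynomial to logarithmic. A constraint commonly imposed to prove convergence can thus remove the extractor's advantage.

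Our constructions depend on position through a periodic block structure. Whether translation-invariant networks attain the last two rows of the table remains open.

## A. Appendix

### A.1. Proof of Theorem 1

**Lemma A.1.** *Let $\phi\in\mathcal L_\Lambda$. For all images $f,h$ there is a matrix $J$ with $\phi(f+h)-\phi(f)=Jh$, $\|J\|\le\Lambda$, and*

$$\|(J-\beta I)z\|\le C\Lambda r\|Dz\|\qquad\text{for all }z. \tag{6}$$

*If $\phi\in\mathcal P$, then $J$ can be chosen symmetric, with $0\preceq J\preceq I$ and*

$$\langle z,(I-J)z\rangle\le Cr^2\|Dz\|^2\qquad\text{for all }z. \tag{7}$$

*Proof.* Mollify $\phi$ as a map on $\mathbb R^{N^2}$, average its Jacobian along the segment from $f$ to $f+h$, and take a subsequential limit. This gives a matrix $J$ with the required secant identity. It satisfies $\|J\|\le\Lambda$ and $J\mathbf 1=\beta\mathbf 1$, and $J_{xx'}=0$ whenever $x$ and $x'$ are more than $r$ apart. In particular, $|\beta|\le\Lambda$.

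By Moreau's characterization [17], proximal maps of convex functions are exactly the nonexpansive gradients of convex functions. So for $\phi\in\mathcal P$, the matrix $J$ is symmetric and $0\preceq J\preceq I$.

Partition the grid into squares $Q$ whose side is a power of two in $[r,2r)$. Let $Q^*$ be the union of $Q$ and its eight neighbors, and let $z_Q,z_{Q^*}$ denote averages. On $Q$ we have

$$(J-\beta I)z=(J-\beta I)\big[(z-z_{Q^*})1_{Q^*}\big].$$

The Poincaré inequality gives $\|z-z_{Q^*}\|_{Q^*}\le Cr\|Dz\|_{Q^*}$. Summing squares over $Q$ proves (6).

For (7), put $B=I-J$ and $\bar z=\sum_Qz_Q1_Q$. Since $0\preceq B\preceq I$,

$$\langle z,Bz\rangle\le2\langle\bar z,B\bar z\rangle+2\|z-\bar z\|^2 .$$

The last term is at most $Cr^2\|Dz\|^2$. The array $B_{QQ'}=\langle1_Q,B1_{Q'}\rangle$ is symmetric and has zero row sums. Its entries are at most $4r^2$ in absolute value and vanish unless $Q'\subset Q^*$. Therefore

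$$\langle\bar z,B\bar z\rangle=-\tfrac12\sum_{Q,Q'}B_{QQ'}(z_Q-z_{Q'})^2\le C\sum_Q\|z-z_{Q^*}\|_{Q^*}^2\le Cr^2\|Dz\|^2 .\qquad\square$$

Write $T(y)=u_{K+1}$ for the reconstruction map.

**Proposition A.2 (Linearity at large scales).** *Under the hypotheses of Theorem 1, there is a convolution $H$ with a real, even symbol such that, for all $y$ and $\chi$,*

$$\|T(y+\chi)-T(y)-H\chi\|\le C\ell\|D\chi\|. \tag{8}$$

*Proof.* Let $\beta_k$ be the constant in (3) for $\phi_k$. Define

$$H_1=0,\qquad H_{k+1}=G_k+\beta_k(I-G_k)H_k .$$

These convolutions do not depend on $y$ or $\chi$. At each frequency the recursion is a convex combination of $1$ and $\beta_kH_k$. Hence $\|H_k\|\le\Lambda^{k-2}$ for $k\ge2$.

Put $h_k=u_k(y+\chi)-u_k(y)$, $z_k=H_k\chi$ and $w_k=h_k-z_k$. Then $w_1=0$, and $\|Dz_k\|\le\|H_k\|\|D\chi\|$ because convolutions commute. By (2) and Lemma A.1,

$$w_{k+1}=(I-G_k)\big[J_kw_k+(J_k-\beta_kI)z_k\big].$$

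Using (6), we obtain

$$\|w_{k+1}\|\le\Lambda\|w_k\|+Cr\Lambda^{k-1}\|D\chi\| .$$

Thus $\|w_{K+1}\|\le CrK\Lambda^{K-1}\|D\chi\|$.

In the proximal case, $\Lambda=\beta_k=1$. The bracket equals $w_k-Bh_k$, where $B=I-J_k$. Since $0\preceq B\preceq I$,

$$\begin{aligned}
\|w_k-Bh_k\|^2&\le\|w_k\|^2-2\langle h_k-z_k,Bh_k\rangle+\langle h_k,Bh_k\rangle\\
&=\|w_k\|^2+\langle z_k,Bz_k\rangle-\langle w_k,Bw_k\rangle\\
&\le\|w_k\|^2+Cr^2\|D\chi\|^2,
\end{aligned}$$

where the last step uses (7). Summing gives $\|w_{K+1}\|^2\le Cr^2K\|D\chi\|^2$. In both cases take $H=H_{K+1}$. $\square$

*Proof of Theorem 1.* We apply the classical bias–variance argument for linear estimators to the approximate filter $H$.

Fix an integer $1\le s\le c_0N$, with $c_0$ small. Let $\mathcal S$ be the set of grid frequencies $\xi$ with $|\xi|_\infty\le1/(2s)$. Then $|\mathcal S|\ge cN^2/s^2$. We write $\operatorname{avg}$ for the average over $\mathcal S$.

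*Variance.* In the real orthonormal Fourier basis, the coordinates of $y$ are independent and have variance at least $\nu^2$. Let $\chi$ be a basis vector with frequency $\xi\in\mathcal S$, so that $\|D\chi\|\le1/s$. Condition on all other coordinates.

By (8), every difference quotient of $\langle T(y),\chi\rangle$ in the remaining coordinate has absolute value at least $(|H(\xi)|-C\ell/s)_+$. Recall that $\operatorname{Var}Z=\frac12\mathbb E(Z-Z')^2$ for an independent copy $Z'$. It follows that

$$\operatorname{Var}\langle T(y),\chi\rangle\ge\nu^2(|H(\xi)|-C\ell/s)_+^2 .$$

Summing over $\mathcal S$ gives, for every ground truth,

$$\operatorname{avg}H^2\le C(s^2V+\ell^2/s^2). \tag{9}$$

*Bias.* Let $\tau(x)=(1-|x_1|/s)_+(1-|x_2|/s)_+$. Then $\mathrm{TV}(\tau)\le Cs$ and $\|D\tau\|^2\le C$. On $\mathcal S$, its Fourier transform is at least $s^2\cos1$.

Let $u$ be a sum of $m=\lfloor c_0N/s\rfloor$ translates of $\tau$, spaced $2s+1$ apart, with independent uniform signs. For small $c_0$, every such $u$ belongs to $\mathcal B$. Averaging over the signs and using Parseval's identity,

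$$\mathbb E\|(I-H)u\|^2=m\|(I-H)\tau\|^2\ge c\,ms^2\operatorname{avg}(1-H)^2 .$$

On the other hand,

$$(I-H)u=[u-T(u+\varepsilon)]+[T(u+\varepsilon)-T(\varepsilon)-Hu]+T(\varepsilon).$$

Both $u$ and $0$ belong to $\mathcal B$. Taking mean squares over the noise and using (8) gives $\|(I-H)u\|\le2N\sqrt R+C\ell\sqrt m$. Hence

$$\operatorname{avg}(1-H)^2\le C(NR/s+\ell^2/s^2). \tag{10}$$

*Conclusion.* Add (9) and (10), and use $H^2+(1-H)^2\ge1/2$. There are constants $C_0,c_1>0$ such that

$$s^2V+NR/s\ge c_1\qquad\text{whenever }C_0\ell\le s\le c_0N. \tag{11}$$

To obtain (5), take the largest integer $s\le\min\{c_0N,\sqrt{c_1/(2V)}\}$.

For (4), evaluate $V$ at the zero image, so that $V\le R$. Take $s=\lceil\max\{C_0\ell,N^{1/3}\}\rceil$. If $s\le c_0N$, then $N/s\le s^2$, and (11) gives $R\ge c\min\{N^{-2/3},\ell^{-2}\}$.

Otherwise $\ell^{-2}\le C/N^2$. It therefore remains only to check the standard bound $R\ge c/N$, which holds for every estimator. Take $s=\lfloor\sqrt N\rfloor$ and place order $N$ disjoint translates of $c\tau/s$ on the grid, with independent uniform signs. These images belong to $\mathcal B$, and each translate has norm of constant order. Even with white noise of variance $\nu^2$, each sign has expected posterior variance at least $c$. The observation $y$ is a noisier version of that experiment. The total Bayes error is thus at least $cN$. $\square$

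### A.2. Tools for the constructions

**Limiting penalties.** For $L_k\in\{I,D\}$, letting $\rho_k\to0$ gives $u_{k+1}=y$. Letting $\rho_k\to\infty$ gives $u_{k+1}=\phi_k(u_k)$, except that for $L_k=D$ the mean is replaced by the mean of $y$.

For fixed $N$ and Lipschitz networks, the error $R$ converges under these limits. We may therefore use $\rho_k=0$ and $\rho_k=\infty$. Finite positive penalties then give the same bounds with a larger constant. Unused final iterations are filled with identity networks and $\rho_k=\infty$.

**Linear smoothing.** The operator $\Gamma_\rho=(I+\rho\Delta)^{-1}$ averages over random translations with mean square displacement $4\rho$. Together with its Fourier formula, this gives, for $u\in\mathcal B$ and $1\le\rho\le N^2$,

$$\|u-\Gamma_\rho u\|^2\le2\|u-\Gamma_\rho u\|_1\le C\sqrt\rho\,N,\qquad \operatorname{Var}(\Gamma_\rho\varepsilon)(x)\le C/\rho. \tag{12}$$

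**Clipping.** Let $\operatorname{clip}_\theta$ project each coordinate onto $[-\theta,\theta]$.

**Lemma A.3.** *Suppose that $\|B\|\le1$, $\|\zeta\|_\infty\le\theta$, and*

$$w^+=w-B^T[\operatorname{clip}_\theta(Bw+p+\zeta)-\zeta].$$

*Then $\|w^+\|^2\le\|w\|^2+4\theta\|p\|_1$.*

*Proof.* Let $q$ denote the bracket. Clipping is monotone and $1$-Lipschitz, and it fixes $\zeta$. Hence $\|q\|^2\le\langle q,Bw+p\rangle$ and $\|q\|_\infty\le2\theta$. Therefore

$$\|w^+\|^2\le\|w\|^2-2\langle q,Bw\rangle+\|q\|^2\le\|w\|^2+2\langle q,p\rangle.\qquad\square$$

**Exceptional events.** Each construction needs at most $CN^3$ centered Gaussian variables to stay below thresholds. Each threshold is $C\sqrt{\log N}$ times a bound on the standard deviation. All these conditions hold outside an event of probability $N^{-4}$. Each output will satisfy $\|u_{K+1}\|\le CN\|y\|_\infty$. By Cauchy–Schwarz, the exceptional event contributes at most $CN^{-2}\log N$ to $R$, and we omit it below.

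### A.3. Proof of Theorem 2

We use Haar shrinkage [13, 18] and the closely related nonlinear diffusion [19]. The task is to realize them within each network class.

*The linear rate.* Take $L_k=D$, identity networks, $\rho_1=N^{2/3}$, and infinite penalties afterwards. The output is $G_1y$. The symbols of $G_1$ and $I-G_1$ are at most constant multiples of those of $\Gamma_{\rho_1}$ and $I-\Gamma_{\rho_1}$. By (12), $R\le CN^{-2/3}$.

For the other bounds, take $\rho_1=0$ and infinite penalties afterwards. All networks below preserve the mean. For either extractor, the output is therefore a composition of $K-1$ networks applied to $y$.

*Shrinkage maps.* For $\|B\|\le1$ and $B\mathbf 1=0$, put

$$S_{B,\theta}(f)=f-B^T\operatorname{clip}_\theta(Bf).$$

This map is a nonexpansive gradient of a convex function, and it satisfies (3) with $\beta=1$.

Apply a sequence of maps $S_{B_k,\theta_k}$ to $u+\varepsilon$. Define the linearly filtered noise by $\varepsilon_0=\varepsilon$ and $\varepsilon_{k+1}=(I-B_k^TB_k)\varepsilon_k$. If $\|B_k\varepsilon_k\|_\infty\le\theta_k$ for all $k$, then Lemma A.3, with $p=B_ku$, shows that

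$$\text{output}=u+\varepsilon_{\rm last}+w,\qquad \|w\|^2\le4\sum_k\theta_k\|B_ku\|_1. \tag{13}$$

Each dyadic square carries three orthonormal Haar wavelets, which are constant on its quadrants and have mean zero. By the $\ell^1$ Poincaré inequality, the Haar coefficients of $u$ at any one scale have $\ell^1$ norm at most $C\,\mathrm{TV}(u)$. Shrinking any collection of Haar scales with $\theta=C\sqrt{\log N}$ thus contributes at most $CN\log^{3/2}N$ to (13).

Let $b$ be the largest power of two with $4b\le r$. Divide the grid into $b\times b$ cells. Let $M$ return the cell sums divided by $b$, so that $MM^T=I$. In both classes, the first network applied to $y$ shrinks all Haar wavelets of side at most $b$. It is $r$-local and leaves the filtered noise $M^TM\varepsilon$.

*The class $\mathcal P$.* Let $D_b$ be the gradient on the grid of cells, and put $B=8^{-1/2}D_bM$. Then $\|B\|\le1$, $\|Bu\|_1\le CN$, and $S_{B,\theta}\in\mathcal P$. Apply this map $k_*=\min\{K-2,N\}$ times, with thresholds chosen below.

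After $k$ applications, the filtered noise is

$$n_k=M^T(I-D_b^TD_b/8)^kM\varepsilon .$$

The symbol of $I-D_b^TD_b/8$ lies between $0$ and $e^{-c|\xi|^2}$. Summing over the frequencies of the cell grid gives

$$\operatorname{Var}(Bn_k)_i\le\frac C{(k+1)^2},\qquad \mathbb E\|n_k\|^2\le C\Big(1+\frac{N^2}{b^2(k+1)}\Big).$$

Use the threshold $C\sqrt{\log N}/(k+1)$ at the next application. These thresholds sum to at most $C\log^{3/2}N$. Hence (13) yields

$$R\le C\big((r^2K)^{-1}+N^{-1}\log^{3/2}N\big).$$

*The class $\mathcal L_1$.* We show that shrinking the wavelets of side $2^jb$ takes at most $4\cdot2^j$ networks in $\mathcal L_1$. All of them act on $Mf$ and leave the orthogonal complement of the range of $M^T$ unchanged.

Work simultaneously in all dyadic squares of $2m\times2m$ cells, where $m=2^{j-1}$. Split each square into $2\times2$ groups of cells. Denote the three Haar wavelets of the square by $\psi_a$, and those of a group $g$ by $\psi_{g,a}$.

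1. Interleave the two halves of each row, and then of each column. Interleaving two lists of length $m$ takes $m-1$ rounds of disjoint adjacent swaps. Each group now contains one cell from each quadrant, in the original arrangement. Thus $\psi_a$ has become $m^{-1}\sum_g\psi_{g,a}$.
2. Apply rotations in the planes spanned by $\psi_{g,a}$ and $\psi_{g',a}$, for adjacent groups $g,g'$. Sweep along all rows and then along the first column. In $2(m-1)$ rounds, this carries $m^{-1}\sum_g\psi_{g,a}$ to $\psi_{g_0,a}$, where $g_0$ is the corner group.
3. Shrink the three coefficients in $g_0$, and undo steps 2 and 1.

Every round other than the shrinkage is orthogonal and fixes $\mathbf 1$. For the rotations, this holds because the $\psi_{g,a}$ have mean zero. Every round has radius less than $4b$. The composition is exactly the desired shrinkage.

Scales $1,\dots,j$ therefore take at most $8(2^j-1)$ networks. Take the largest $j\ge0$ with $2+8(2^j-1)\le K$ and $2^jb\le N$. Then $2^jb\ge c\min\{rK,N\}$. The remaining filtered noise consists of averages over squares of side $2^jb$. By (13),

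$$R\le C\big((rK)^{-2}+N^{-1}\log^{3/2}N\big).\qquad\square$$

### A.4. Proof of Theorem 3

*The identity extractor.* When $A=L_k=I$, the value $u_{K+1}(x)$ depends only on data within distance $rK$ of $x$. Consider the constant images $0$ and $(rK)^{-1}\mathbf 1$. On this window, their data distributions have Kullback–Leibler divergence at most $C$. Le Cam's two-point bound shows that the sum of the two mean squared errors at $x$ is at least $c(rK)^{-2}$. Averaging over $x$ proves the claim.

*The gradient extractor.* Both constructions store a running estimate in patterns that survive the linear solve. They compare it with increasingly smooth versions of the data, in the spirit of Lepski's method [20].

Use $4\times4$ cells, with $M$ defined as above. Let $P$ sample the pixel $(1,1)$ of each cell $\{0,1,2,3\}^2$. Its five-point stencil lies inside the cell. With $W=P\Delta/\sqrt{20}$, we have

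$$P\Delta P^T=4I,\qquad P\Delta^2P^T=20I,\qquad WW^T=I,\qquad MW^T=0.$$

All networks below act cell by cell, so they have radius at most $3$.

Let $\rho^{(j)}=2^j\rho^{(0)}$ and $\Gamma_j=\Gamma_{\rho^{(j)}}$. Let $j_*$ be the first index with $\rho^{(j_*)}\ge N$, and set $\theta_j=C\sqrt{\log N/\rho^{(j)}}$.

*Proof of (i).* Take $\rho^{(0)}=1$. Define

$$\Theta_0(f)=Mf,\qquad \Theta_j(f)=Wf-\operatorname{clip}_{\theta_j}(Wf-Mf)\quad(j\ge1).$$

The function $(p,q)\mapsto p-\operatorname{clip}_\theta(p-q)$ is continuous and piecewise affine, with gradient $(1,0)$ or $(0,1)$. Since the rows of $W$ and $M$ are orthonormal, each $\Theta_j$ is nonexpansive.

Start with the zero network and penalty $\rho^{(0)}$, obtaining $f_0=\Gamma_0v$. For $j=1,\dots,j_*$, use the network $W^T\Theta_{j-1}$ and penalty $\rho^{(j)}$. Denote the resulting iterate by $f_j$, and put $z_j=\Theta_j(f_j)$. Then

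$$f_j=W^Tz_{j-1}+\Gamma_j(v-W^Tz_{j-1}).$$

Since $\Delta\Gamma_j=(I-\Gamma_j)/\rho^{(j)}$, we obtain

$$Mf_j=M\Gamma_jv+\eta_j,\qquad Wf_j=z_{j-1}+\eta_j',$$

with

$$\|\eta_j\|_\infty+\|\eta_j'\|_\infty\le C(\|v\|_\infty+\|z_{j-1}\|_\infty)/\rho^{(j)} .$$

Each coordinate of $z_j$ lies between those of $Mf_j$ and $Wf_j$, and $\sum_j1/\rho^{(j)}<\infty$. Consequently, $\|z_j\|_\infty\le C\|v\|_\infty$. Outside the exceptional event, $\|v\|_\infty\le C\sqrt{\log N}$.

Set $\eta_0=0$ and

$$n_j=M\Gamma_je+\eta_j,\qquad p_j=M(u-\Gamma_ju),\qquad d_j=z_j-n_j-Mu .$$

Then $d_0=-p_0$, and

$$d_j=d_{j-1}-\big[\operatorname{clip}_{\theta_j}(d_{j-1}+p_j+\zeta_j)-\zeta_j\big],\qquad \zeta_j=n_{j-1}-n_j+\eta_j' . \tag{14}$$

By (12), $\|\zeta_j\|_\infty\le\theta_j$ outside the exceptional event, and $\|p_j\|_1\le CN\sqrt{\rho^{(j)}}$. Lemma A.3 gives

$$\|d_{j_*}\|^2\le CN+4\sum_{j=1}^{j_*}\theta_j\|p_j\|_1\le CN\log^{3/2}N. \tag{15}$$

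We also have $\mathbb E\|n_{j_*}\|^2\le CN$ and $\|u-M^TMu\|^2\le CN$.

Finish with the network $M^T\Theta_{j_*}$ and an infinite penalty. The output is $M^Tz_{j_*}$ with its mean replaced by that of $v$. This replacement adds at most $\nu^2$ to the expected total squared error. The required bound follows with $K=j_*+2$.

*Proof of (ii).* Now the networks cannot use $Mf$ to read gray levels. We recover the same comparisons from the Laplacian, at a small amplitude, and amplify once at the end. Take $\rho^{(0)}=\max\{1,(\Lambda-1)^{-1}\}$.

The *reading* of an iterate $f$ produced with penalty $\rho'$ is $\rho'P\Delta f$. To *write* a vector $w$ with penalty $\rho\ge\rho'$, let the network output

$$\frac1{20\rho^2}(I+\rho\Delta)P^Tw .$$

By (2), the next iterate and its reading are

$$f^+=\Gamma_\rho v+\frac1{20\rho}\Delta P^Tw,\qquad \rho P\Delta f^+=Pv-P\Gamma_\rho v+w. \tag{16}$$

Suppose that $w$ is a coordinatewise $1$-Lipschitz function of the previous reading. Then the network satisfies (3) with $\beta=0$, and its Lipschitz constant is at most

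$$\frac{\rho'\sqrt{20}\,(1+\sqrt{20}\rho)}{20\rho^2}\le1+\frac1{\sqrt{20}\rho}\le\Lambda .$$

Put $a=Pv$, $b_j=P\Gamma_jv$ and $z_0=b_0$. First write $0$ with penalty $\rho^{(0)}$, obtaining the reading $a-z_0$. For each $j=1,\dots,j_*$, perform two iterations with penalty $\rho^{(j)}$.

1. Write the negative of the current reading $a-z_{j-1}$. By (16), the new reading is $q=z_{j-1}-b_j$.
2. Write $\operatorname{clip}_{\theta_j}(q)-q$. The new reading is $a-z_j$, where
$$z_j=z_{j-1}-\operatorname{clip}_{\theta_j}(z_{j-1}-b_j).$$

This is the recursion from (i), with $P$ in place of $M$ and $\eta_j=\eta_j'=0$. Thus (14) and (15) apply. Since $4M^T$ extends values constantly over cells and $\|u-4M^TPu\|^2\le CN$, we obtain

$$\mathbb E\|4M^Tz_{j_*}-u\|^2\le CN\log^{3/2}N .$$

It remains to output this estimate. With $\rho=\rho^{(j_*)}$, write

$$w=\frac{z_{j_*}-a}{1+1/(5\rho)},$$

which is a contraction of the current reading. By (16), the resulting iterate satisfies $P(I+\rho\Delta)f^+=z_{j_*}$.

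The cellwise linear map $F=4M^TP(I+\rho\Delta)$ fixes $\mathbf 1$ and has norm at most $22\rho$. Let $m=\lceil\log(22\rho)/\log\Lambda\rceil$. Using infinite penalties, apply $\Lambda^{-m}F$ once and then $\Lambda I$ a further $m$ times. All these networks belong to $\mathcal L_\Lambda$.

The output is $4M^Tz_{j_*}$ with its mean replaced by that of $v$. The penalties are non-decreasing, and $K=2j_*+m+3\le C\log N$. $\square$
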